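# A MEMORY–SAMPLE TRADEOFF FOR ESTIMATING THE OPTIMAL AVERAGE REWARD TO HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-free learners attain the span-based sample complexity $\widetilde O(SAH/\epsilon^2)$ for average-reward Markov decision processes in $\widetilde O(SA)$ space. Here $S$ and $A$ count states and actions, and $H$ bounds the optimal bias span. We show that at high accuracy the dependence of this space bound on $S$ cannot be lowered, even if the learner only has to estimate the optimal average reward or choose the action at one given state.

Let $S$ be large, $A\ge2$, $\ell=\lceil\log_2S\rceil$, $H\ge12\ell$ and $\ell\le M\le\min\{S,\epsilon^{-2}\}/\ell^9$. A learner with $M$ bits of memory and fully adaptive access to a generative model needs

$$\Omega\left(\frac{SAH}{\epsilon^2\,\ell^{9}}\cdot\min\left\{\frac SM,\ \frac1{\epsilon\sqrt M}\right\}\right)$$

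samples in the worst case. For $\epsilon\le1/S$ this is $\widetilde\Omega(S^2AH/(M\epsilon^2))$, so a shortage of memory raises the leading term itself. In that range the bound is tight up to logarithms on our hard family, provided $M$ is at least a constant multiple of $\log(SAH/\epsilon)$.

The proof has two parts: (i) an MDP whose optimal bias encodes many parities that are costly to recompute; and (ii) a bound on the Fisher information that a small memory can carry out of a stretch of adaptive queries.

## 1 INTRODUCTION

With a generative model, an $\epsilon$-optimal policy of a weakly communicating Markov decision process (MDP) can be learned from $\widetilde\Theta(SAH/\epsilon^2)$ samples (Wang et al., 2022; Zurek & Chen, 2024). Recent work reaches this rate without storing a transition kernel. Anonymous (2027) and Zurek & Chen (2026) do so as $\epsilon\to0$, and Chen et al. (2026) do so at every accuracy. All three use $\widetilde O(SA)$ space.

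The RECOVER-AND-DISCARD algorithm of Anonymous (2027) suggests that much less space might suffice. It rebuilds each transition row from fresh samples whenever its planner needs the row, and all this rebuilding costs only a lower-order term. The leading term comes from a simple step: averaging a stored reference bias $h$ over sampled next states. The reference is coarse, so it too can be learned at lower-order cost. *Could the reference also be discarded and rebuilt on demand, with no change in the leading term?*

A policy takes $S\log_2A$ bits to store, so the question has most content when the output is short. We consider two short outputs: an estimate of the optimal average reward, and a good action at one given state. The size of these outputs gives no useful bound on memory, and the statistical lower bound does not involve memory at all.

Table 1: Simulator guarantees for weakly communicating MDPs. Space in the upper bounds is as reported by their authors. Our bound assumes condition (2) below and is shown for $\epsilon\le1/S$.

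| Result | Output | Samples | Space |
|---|---|---|---|
| Zurek & Chen (2024) | policy | $\widetilde O(SAH/\epsilon^2)$ | $\widetilde O(S^2A)$ |
| Anonymous (2027) | policy | $\widetilde O(SAH/\epsilon^2+S^{14/3}(AH/\epsilon)^{4/3})$ | $\widetilde O(SA)$ |
| Chen et al. (2026) | policy | $\widetilde O(SAH/\epsilon^2)$ | $\widetilde O(SA)$ |
| Wang et al. (2022) | policy | $\Omega(SAH/\epsilon^2)$ | unlimited |
| This work | one number or one action | $\widetilde\Omega(S^2AH/(M\epsilon^2))$ | $M$ bits |

**Our contribution.** The answer to the question is no. Suppose $\epsilon\le1/S$, $H$ is at least logarithmic in $S$, and $M$ lies in the range stated above. Then a limit of $M$ bits multiplies the worst-case sample complexity by $\widetilde\Omega(S/M)$ (Theorem 4.1). The learner may choose queries adaptively and compute without limit, and it has a free clock and a free random tape.

Consequently, any guarantee with the optimal leading term and a polynomial burn-in requires $\widetilde\Omega(S)$ bits (Corollary 4.2). For two actions, the $\widetilde O(SA)$ space bound is therefore optimal up to logarithms, even for a one-bit output. To our knowledge, this is the first memory–sample tradeoff for these two tasks in the generative model.

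The proof rests on two ideas.

**A bias that is costly to look up.** One of $\Theta(SA)$ transition rows may lean slightly towards states of high bias. To use a sampled transition, the learner must know whether its destination has high bias. We make that fact a parity of $O(\log S)$ hidden signs, each of which takes a long search to find. A small controlled gadget turns the parity into a difference in value.

**Accounting for information one segment at a time.** Over a long run, the learner can find every hidden sign many times, so no argument that remembers the whole history can work. We cut the run into segments and condition only on the memory at the start of each. A segment can be simulated by a short two-party protocol, and we bound the Fisher information in such a protocol. The bound says that $\widetilde\Theta(S)$ informative transitions are worth only $\widetilde O(M)$ to the learner.

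### 1.1 Related work

**Space-efficient learning with a simulator.** Zhang & Xie (2023) and Lee et al. (2025) give model-free bounds quadratic in $H$. The three works discussed above make the leading term linear in $H$. These are upper bounds, and they leave open how much space is necessary. At the other extreme, sparse sampling chooses one action in a discounted MDP with very little memory, but its sample cost is exponential in the horizon (Kearns et al., 2002).

**Memory–sample lower bounds.** Tradeoffs are known for parity learning (Raz, 2016; Kol et al., 2017), correlation detection (Dagan & Shamir, 2018) and planted structures (Garg et al., 2026). There the learner receives a passive stream. A generative model lets it query and re-read the hidden structure. When the entire input can be re-read, strong tradeoffs are known for long outputs (Borodin & Cook, 1982), but those for one-bit outputs are only slightly superlinear (Beame et al., 2003). Our instance has a re-readable part, and the gap arises because a sampled transition cannot be re-read.

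**Borrowed techniques.** Hadar et al. (2019) determine the communication cost of estimating a correlation between i.i.d. strings. Girish et al. (2023) prove the related level-one Fourier bound for protocols. They use a martingale together with extra announcements that keep conditional covariances small. Lemma 4.4 follows their argument and adapts it to strings with only limited independence. Fisher information was used for communication-constrained estimation by Barnes et al. (2020). The union bound over memory contents in Lemma 4.3 follows Borodin & Cook (1982). Our checker is the standard width-two parity trellis with a random audit added.

## 2 PRELIMINARIES

An MDP has $S$ states, $A$ actions, a kernel $P$ and rewards $r(s,a)\in[0,1]$. Policies are stationary and deterministic. We write $\rho^\pi(s)$ for the long-run average reward, or gain, of $\pi$ from $s$. In a weakly communicating MDP, the optimal gain $\rho^\star$ is constant across states and is attained by such a policy. An optimal bias $h^\star$ solves $\rho^\star+h^\star(s)=\max_a\{r(s,a)+P_{s,a}h^\star\}$ (Puterman, 1994). A policy is $\epsilon$-optimal if $\rho^\pi(s)\ge\rho^\star-\epsilon$ for all $s$.

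**The class of MDPs.** Let $\mathcal C(S,A,H)$ consist of the MDPs with a marked state $s_0$ that every policy reaches from every state within $H$ steps in expectation. Such an MDP is weakly communicating: the states reachable from $s_0$ communicate, and the rest are transient.

It also has $\mathrm{sp}(h^\star)\le H$. Indeed, under a policy greedy for $h^\star$, the difference $h^\star(s)-h^\star(s_0)$ is the expected sum of $r-\rho^\star$ before reaching $s_0$. It therefore lies in $[-\rho^\star H,(1-\rho^\star)H]$. A lower bound for $\mathcal C(S,A,H)$ thus applies to the span-bounded class, even when $H$ is known.

**Learners with bounded memory.** A learner has a memory $w\in\{0,1\}^M$ and a read-only random tape. At call $\tau=1,\dots,N$, it chooses $(s,a)$ as an arbitrary function of $w$, $\tau$ and the tape. It receives $r(s,a)$ and a fresh draw from $P(\cdot\mid s,a)$. It then replaces $w$ by an arbitrary function of this answer, $w$, $\tau$ and the tape. Its output is a function of the final memory and the tape. A learner that stops early can idle until call $N$.

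**Objectives.** The learner must solve one of two tasks with probability at least $2/3$.

- *Gain estimation:* output a number within $\epsilon$ of $\rho^\star$.
- *Action selection:* output an action that some $\epsilon$-optimal policy plays at $s_0$.

Every policy learner solves action selection.

**Notation.** We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive universal constants. Throughout,

$$\ell=\lceil\log_2S\rceil,\tag{1}$$

$S$ exceeds a universal constant, and

$$A\ge2,\qquad H\ge12\ell,\qquad \ell\le M\le\min\{S,\epsilon^{-2}\}/\ell^9.\tag{2}$$

## 3 THE HARD INSTANCES

Set

$$T=\lfloor H/4\rfloor,\quad\theta=40\ell\epsilon,\quad K=360\ell M,\quad G=16K\ell,\quad L=\lfloor S/(8\ell)\rfloor.$$

By (2), we have $T\ge3\ell$, $G\le S/16$ and $\theta\sqrt M\le1/2$. Choose powers of two $m_0\in(S/16,S/8]$ and $d\in(S/(32G),S/(16G)]$, and put $m=m_0A$.

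An instance is specified by *signs* $z\in\{\pm1\}^G$, *locations* $u\in[d]^G$, and an index $j\in\{0,1,\dots,m\}$.

### 3.1 Labels

**Lemma 3.1.** *There is a map $e:[L]\times[\ell]\to[G]$ such that, for uniform $z$, any $K$ of the labels*

$$X_t=\prod_{i=1}^{\ell}z_{e(t,i)},\qquad t\in[L],$$

*are independent uniform signs.*

The proof is a standard counting argument, given in Appendix A. We fix one such map and reveal it to the learner.

### 3.2 States and transitions

A *lazy* state stays where it is with probability $1-1/T$, and otherwise makes the move described for it. In a *tree*, which is always complete and binary, the action at an internal state selects a child. Surplus actions duplicate existing ones. Rewards are zero unless stated.

1. **Start.** At $s_0$, action ENTER moves to the root of a tree with $m_0$ leaves. Every other action stays at $s_0$ with reward $\rho_0+2\epsilon$, where $\rho_0$ is defined in (4).

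2. **Test rows.** These $m_0$ leaves are lazy. Their $m$ state–action pairs are the *test rows*, numbered $1,\dots,m$. A test row moves to the checker state $(t,1,b)$, where $(t,b)$ is uniform on $[L]\times\{\pm1\}$. If $j\ge1$, row $j$ is an exception and selects $(t,b)$ with probability
$$\frac{1+\theta bX_t}{2L}.\tag{3}$$

3. **Checkers.** At $(t,i,p)\in[L]\times[\ell]\times\{\pm1\}$, the controller claims a value $y\in\{\pm1\}$ for $z_{e(t,i)}$. For $i<\ell$ the action chooses $y$. For $i=\ell$ the claim is forced to be $y=p$. With probability $1/(\ell-i+1)$ the claim is *audited*, and the process moves to the root of the search tree $(e(t,i),y)$. Otherwise it moves to $(t,i+1,py)$.

4. **Search trees.** For each $(g,y)\in[G]\times\{\pm1\}$ there is a tree with $d$ lazy leaves. Leaf $v$ moves to WIN if $y=z_g$ and $v=u_g$. Otherwise it moves to LOSE.

5. **Outcomes.** WIN and LOSE are lazy and move to $s_0$. The reward at WIN is $1$.

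This uses at most $3+2m_0+2\ell L+4Gd\le S$ states. Any remaining states move directly to $s_0$.

### 3.3 The optimal gain

Define

$$D=3T+1+\log_2m_0+\frac{\ell+1}2+\log_2d,\qquad\rho_0=\frac TD\Big(1-\frac1{2\ell}\Big),\qquad\rho_1=\rho_0+\frac TD\cdot\frac\theta{2\ell}.\tag{4}$$

Since $3T\le D\le4T$, we have $\rho_0+2\epsilon\le1$ and $\rho_1\ge\rho_0+5\epsilon$.

**Lemma 3.2.** *Every instance belongs to $\mathcal C(S,A,H)$. If $j=0$, then $\rho^\star=\rho_0+2\epsilon$ and no $\epsilon$-optimal policy plays ENTER. If $j\ge1$, then $\rho^\star=\rho_1$ and every $\epsilon$-optimal policy plays ENTER.*

*Proof.* On its way to $s_0$, the process visits at most three lazy states and takes at most $3\ell$ other steps. The expected time is at most $4T\le H$.

Consider a policy that plays ENTER. Whatever it claims, the audited index is uniform on $[\ell]$. Each cycle from $s_0$ to $s_0$ therefore has expected length $D$. By the renewal–reward theorem, the gain is $T/D$ times the probability of reaching WIN in a cycle.

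Starting from $(t,1,b)$, the $\ell$ claims that the policy would make have product $b$. If $b\ne X_t$, one of them is false, so the policy wins with probability at most $1-1/\ell$. Now take the policy that tells the truth for $i<\ell$ and goes to leaf $u_g$ in each tree $(g,y)$. It attains this bound when $b\ne X_t$, and it wins surely when $b=X_t$.

The event $b=X_t$ has probability $1/2$ for an ordinary test row and $(1+\theta)/2$ for row $j$. The best gain with ENTER is thus $\rho_0$ if $j=0$ and $\rho_1$ otherwise. Every other policy has gain $\rho_0+2\epsilon$. □

Either task therefore lets the learner distinguish $j=0$ from $j\ge1$.

**Remark 3.3.** The same calculation gives $h^\star(t,1,X_t)-h^\star(t,1,-X_t)=T/\ell$. A coarse reference thus records all the labels. Averaging it over sampled next states is the natural test for (3).

## 4 SAMPLE COMPLEXITY ANALYSIS

**Theorem 4.1 (Memory–sample tradeoff).** *Assume (2), with $S$ larger than a universal constant. Suppose a learner with $M$ bits of memory and $N$ calls solves gain estimation or action selection, with probability at least $2/3$, on every instance of Section 3. Then*

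$$N\ \ge\ \frac{c\,SAH}{\epsilon^2\,\ell^9}\,\min\left\{\frac SM,\ \frac1{\epsilon\sqrt M}\right\}.\tag{5}$$

*In particular, $NM\ge cS^2AH/(\epsilon^2\ell^9)$ whenever $\epsilon\le\sqrt M/S$.*

**Corollary 4.2.** *Fix $p,\kappa>0$. Suppose a learner solves either task on $\mathcal C(S,A,H)$, for all parameter values, with $\widetilde O\big(SAH/\epsilon^2+(SAH)^p/\epsilon^{2-\kappa}\big)$ calls. Then for $A=2$, $H=12\ell$ and $\epsilon=S^{-1-p/\kappa}$, it uses at least $S/(\log S)^{O(1)}$ bits.*

*Proof.* For these parameters the first term dominates, so $N\le SAH\epsilon^{-2}\ell^{O(1)}$. Increase $M$ to $\ell$ if necessary. Either $M>S/\ell^9$, or (2) holds and (5) gives $S/M\le\ell^{O(1)}$. □

The rest of this section proves the theorem. Two lemmas are proved in the appendices.

### 4.1 Cutting the run into segments

Draw $z$ and $u$ independently and uniformly, and let $\mathbb P_j$ be the law of the run with index $j$. Unmarked expectations are under $\mathbb P_0$.

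Declare each call *live* independently with probability $1/T$, and let a lazy state move exactly when the call is live. Let $\omega$ collect:

- the set of live calls;
- the random tape;
- the locations $u$;
- one independent random variable per call that decides audits.

The pair $(\omega,z)$ has the same law under every $\mathbb P_j$. Given this pair, the only randomness left lies in the outcomes $(t,b)$ of live calls to test rows. Under $\mathbb P_0$, we draw a uniform outcome in advance for every live call, and leave it unused if the call goes elsewhere.

Put

$$n=\left\lfloor\min\{Md/2,\ \sqrt M/\theta\}\right\rfloor.$$

Then

$$\frac{c\min\{S,\sqrt M/\epsilon\}}{\ell^2}\le n\le L,\qquad\theta^2n\le\frac12,\qquad\theta^2n^2\le M.\tag{6}$$

Cut the run after every $n$-th live call. The expected number of segments is at most $N/(Tn)+1$.

Until Section 4.3, condition on the set of live calls and fix one segment. Let $w$ and $w'$ be the memory at its start and end. Index its at most $n$ live calls by $i$, with outcomes $(t_i,b_i)$. Let $j_i$ be the test row queried at live call $i$, with $j_i=0$ if the call is not to a test row. For $j\in[m]$, define the score and its retained part by

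$$Y_j=\sum_{i:\,j_i=j}b_iX_{t_i},\qquad W_j=\mathbb E[Y_j\mid w,w',\omega,z].$$

A learner that remembered the whole segment could make $\sum_j\mathbb EW_j^2$ as large as $n$. We show that an $M$-bit learner achieves only $\widetilde O(M)$.

### 4.2 A segment retains little information

A live call *hits* $g\in[G]$ if it queries leaf $u_g$ of tree $(g,+1)$ or of tree $(g,-1)$. Under $\mathbb P_0$, these are the only calls whose answers depend on $z$.

**Lemma 4.3.** *Under $\mathbb P_0$, the segment hits at least $3M$ distinct indices with probability at most $S^{-2}$.*

*Proof.* Fix $z$, the outcomes drawn for the segment, and all of $\omega$ except $u$. Run the segment from a fixed memory string, so that $u$ is still uniform.

Specify the $3M$ live calls at which the first $3M$ new indices are hit. This determines the run up to the last of those calls. Indeed, any other probe of an index not yet hit is a miss, and a probe of an index already hit is decided by its known location. It therefore also determines $3M$ distinct coordinates of $u$. The probability of $3M$ distinct hits is at most

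$$\binom n{3M}d^{-3M}\le\Big(\frac{\mathrm e\,n}{3Md}\Big)^{3M}\le2^{-3M}.$$

A union bound over the $2^M$ memory strings gives $2^{-2M}\le S^{-2}$. □

The next lemma bounds how much of an inner product a short conversation can reveal. It is proved in Appendix B.

**Lemma 4.4.** *Let $R\ge4\ell$ be an integer. Alice and Bob hold independent, finitely supported inputs $U$ and $V$. Let $B=B(U)$ and $X=X(V)$ be mean-zero vectors in $\mathbb R^L$ of norm at most $S$. Suppose that for every unit vector $v$ and every even $q\le30\ell R$,*

$$\mathbb E\langle v,B\rangle^q\le(\ell q)^{q/2},\qquad\mathbb E\langle v,X\rangle^q\le(\ell q)^{q/2}.\tag{7}$$

*Let $\Pi$ be the transcript of a deterministic protocol with at most $R$ alternating messages of $\ell$ bits each. Then*

$$\mathbb E\Big[\big(\mathbb E[\langle X,B\rangle\mid\Pi,V]\big)^2\Big]\le C\ell^5R.$$

**Lemma 4.5.** $\sum_{j=1}^m\mathbb EW_j^2\le C\ell^5M$.

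*Proof.* **Merging the rows.** Draw uniform signs $\sigma_1,\dots,\sigma_m$ independently of the run, and put $\sigma_0=1$. Define

$$b_i'=\sigma_{j_i}b_i,\qquad B_t=\sum_{i:\,t_i=t}b_i'.$$

Let $\xi=(\omega,\sigma,(t_i)_i)$. Let $V$ consist of $z$ and all outcomes drawn before the segment, and let $U=(b_i')_i$.

Given $(\xi,V)$, the index $j_i$ depends only on $b_1,\dots,b_{i-1}$. Hence $U$ is uniform and independent of $(\xi,V)$. Also, $z$ is uniform given $\xi$, and $w$ is a function of $(\xi,V)$.

We have

$$\langle X,B\rangle=\sum_{j=1}^m\sigma_jY_j+\sum_{i:\,j_i=0}b_iX_{t_i}.$$

Flipping all unused signs in the segment preserves both the measure and the run, and it negates the last sum. Therefore

$$\sum_{j=1}^m\sigma_jW_j=\mathbb E[\langle X,B\rangle\mid w,w',\omega,z,\sigma].$$

Square and take expectations. By Jensen's inequality, for any further random variable $\Pi$,

$$\sum_{j=1}^m\mathbb EW_j^2\le\mathbb E\Big[\big(\mathbb E[\langle X,B\rangle\mid w',\Pi,V,\xi]\big)^2\Big].\tag{8}$$

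**The protocol.** Fix $\xi$ and make it public. Give $U$ to Alice and $V$ to Bob.

Bob sends $w$, and Alice simulates the segment. She answers live test calls with $(t_i,\sigma_{j_i}b_i')$. Since she knows $u$, she needs Bob only when a new index $g$ is hit. She then sends $g$, and he returns $z_g$. At the $3M$-th distinct hit she aborts. Otherwise she finishes by sending $w'$. This fits into $R=12M$ alternating messages of $\ell$ bits. Let $\Pi$ be the transcript.

**The moment conditions.** We have $30\ell R=K$. By Lemma 3.1, the moments of $\langle v,X\rangle$ up to order $K$ equal those for fully independent signs. Khintchine's inequality then gives (7) for $X$.

Call $\xi$ *good* if no value occurs more than $\ell$ times among the $t_i$. For good $\xi$, we have $\sum_iv_{t_i}^2\le\ell$, which gives (7) for $B$. Since $n\le L$, the probability that $\xi$ is not good is at most $L/\ell!\le S^{-2}$. Both vectors have mean zero and norm at most $S$.

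The transcript shows whether Alice aborted, and it determines $w'$ if she did not. By Lemma 4.4, runs with good $\xi$ and no abort contribute at most $C\ell^5M$ to (8). By Lemma 4.3, the other runs have total probability at most $2S^{-2}$. Since $|\langle X,B\rangle|\le n\le S$, they contribute at most $2$. □

### 4.3 Summing over segments

For the fixed segment, define

$$\Delta_j=\mathbb E\,\mathrm{KL}\big(\mathbb P_0(w'\in\cdot\mid w,\omega,z)\ \big\|\ \mathbb P_j(w'\in\cdot\mid w,\omega,z)\big).$$

Appendix C expands the likelihood ratio and proves the following bound.

**Lemma 4.6.** $\sum_{j=1}^m\Delta_j\le2\theta^2\sum_{j=1}^m\mathbb EW_j^2+C\theta^4n^2$.

Together with Lemma 4.5 and (6), this gives $\sum_j\Delta_j\le C\theta^2\ell^5M$ for every segment and every set of live calls.

Given $(\omega,z)$, the memory contents at segment boundaries form a Markov chain under every $\mathbb P_j$. Let $\mathcal K_j$ be the divergence from $\mathbb P_0$ to $\mathbb P_j$ of the joint law of $\omega$, $z$ and these contents. By the chain rule, $\mathcal K_j$ is the expected sum of the $\Delta_j$ over all segments. Hence

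$$\sum_{j=1}^m\mathcal K_j\le C\theta^2\ell^5M\Big(\frac N{Tn}+1\Big).\tag{9}$$

The output is a function of $\omega$ and the final memory. By Lemma 3.2, some event determined by the output has probability at least $2/3$ under $\mathbb P_0$ and at most $1/3$ under every other $\mathbb P_j$. Pinsker's inequality gives $\mathcal K_j\ge2/9$, so the left side of (9) is at least $2m/9$.

By (2), $C\theta^2\ell^5M\le CS/\ell^4\le m/9$ for large $S$. Therefore

$$N\ge\frac{c\,mTn}{\theta^2\ell^5M}.$$

Substituting $m\ge SA/16$, $T\ge H/8$, $\theta=40\ell\epsilon$ and (6) proves (5). □

## 5 A MATCHING LEARNER FOR THE HARD INSTANCES

When $\epsilon\le\sqrt M/S$, the best strategy on this family, up to logarithms, is to keep as much of the reference as fits and to ignore transitions that land elsewhere.

**Proposition 5.1.** *Assume (2) and $M\ge C\log(SAH/\epsilon)$. A learner with $M$ bits solves both tasks on the instances of Section 3, with probability at least $2/3$, using $\widetilde O(S^2AH/(M\epsilon^2))$ calls.*

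*Proof.* Let $L'=\lfloor M/2\rfloor\le L$. To read $z_g$, query each leaf of tree $(g,+1)$ until it moves. Then $z_g=+1$ exactly when some leaf moves to WIN. Compute and store $X_1,\dots,X_{L'}$ in this way, one sign at a time. The expected cost is at most $L'\ell dT\le ST$, so this stage ends within $10ST$ calls with probability at least $9/10$.

Put $p=L'/(LT)$ and $n'=\lceil C\log m/(\theta^2p)\rceil$. Query each test row in turn $n'$ times, and add up $bX_t$ over the moves with $t\le L'$. The contribution of one call lies in $[-1,1]$ and has second moment $p$. Its mean is $\theta p$ for row $j$ and $0$ for every other row.

By Bernstein's inequality, comparing each sum with $n'\theta p/2$ classifies all $m$ rows correctly with probability at least $9/10$. Lemma 3.2 then gives both answers. The number of calls is at most $10ST+mn'$. The memory holds $L'$ labels and $O(\log(SAH/\epsilon))$ further bits. □

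## 6 DISCUSSION

The kernel and the reference play different roles at high accuracy. A planner can consult the kernel few enough times that rebuilding it is a lower-order expense. The reference is consulted for every sampled move, so the cost of not holding it multiplies the leading term. Theorem 4.1 shows that no reorganization of the computation avoids this cost.

The result has three limits. First, it is a worst-case bound, and the hard family depends on $\epsilon$ and $M$. Second, it forces $\widetilde\Omega(\min\{S,\epsilon^{-2}\})$ bits. It says nothing at constant accuracy, and it does not show that a factor $A$ is needed in the space bound. Third, Proposition 5.1 concerns our family only. General MDPs may need far more samples when $M\ll S$.

## A PROOF OF LEMMA 3.1

Split $[G]$ into $\ell$ blocks of size $16K$. Choose each $e(t,i)$ independently and uniformly from block $i$. It suffices to find a choice for which no product of $s$ distinct labels, $1\le s\le K$, is identically $1$. Every such product then has mean zero, which is equivalent to the claim.

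Fix $s$ labels. If their product is identically $1$, then every chosen index is chosen at least twice. So in each block, at least $s/2$ of the $s$ choices repeat an earlier choice. For one block this has probability at most

$$2^s\Big(\frac s{16K}\Big)^{s/2}\le2^{-s}.$$

The blocks are independent, and $L\le2^\ell/4$. The total failure probability is therefore at most $\sum_{s\ge1}L^s2^{-s\ell}\le1/3$. □

## B PROOF OF LEMMA 4.4

Put $K=30\ell R$ and $\lambda=8640\ell^3$. At every node of a deterministic protocol, $U$ and $V$ remain conditionally independent. A message from one player does not change the conditional law of the other player's input. At a node, write

$$\beta=\mathbb E[B\mid\text{node}],\qquad\chi=\mathbb E[X\mid\text{node}].$$

Then $\beta$, $\chi$ and $\langle\chi,\beta\rangle=\mathbb E[\langle X,B\rangle\mid\text{node}]$ are martingales starting at zero.

**A refined protocol.** Following Girish et al. (2023), replace each message of Alice by a *turn* with three parts.

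1. She announces $\lfloor\langle\chi,B\rangle\rfloor$.
2. She sends her original message.
3. While the conditional covariance of $B$ has an eigenvalue above $\lambda$, she announces $\lfloor\langle v,B\rangle\rfloor$, where $v$ is a top unit eigenvector. Each such announcement is a *cleanup*.

Bob's turns are symmetric. The protocol is *cut off* as soon as $R$ cleanups have occurred in total.

Each step has at most $2S^2+1\le2^{3\ell}$ outcomes, and the depth is at most $3R$. So the tree has at most $2^{10\ell R}$ nodes. Let $\beta_*$ and $\chi_*$ denote the final conditional means.

**The conditional means are short.** Take a node of probability $p\ge2^{-K}$. Apply Hölder's inequality and (7) with $v$ in the direction of $\beta$:

$$\|\beta\|\le\big(\mathbb E\langle v,B\rangle^K/p\big)^{1/K}\le2\sqrt{\ell K}.$$

The same bound holds for $\chi$.

Call a node *heavy* if its probability is at least $2^{-K/2}$. From a heavy node, the conditional probability of ending at a leaf of probability below $2^{-K}$ is at most $2^{10\ell R-K/2}\le S^{-5}$. Since both vectors have norm at most $S$,

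$$\mathbb E\big[\|\beta_*\|^2+\|\chi_*\|^2\ \big|\ \text{node}\big]\le9\ell K\qquad\text{at every heavy node.}\tag{10}$$

The same count shows that the run ever visits a non-heavy node with probability at most $S^{-5}$.

**Cutoff is rare.** A cleanup by Alice lowers the conditional variance of $\langle v,B\rangle$ from more than $\lambda$ to at most $1$. It therefore raises the conditional expectation of $\|\beta\|^2$ by at least $\lambda/2$. The same holds for Bob and $\chi$. No step lowers either quantity in expectation.

By (10), the expected number of cleanups after a heavy node is at most $18\ell K/\lambda=R/(16\ell)$. Group the cleanups into consecutive batches of size $\lfloor R/(4\ell)\rfloor\ge R/(8\ell)$. By Markov's inequality, a batch that starts at a heavy node is completed with probability at most $1/2$. Cutoff requires $4\ell$ completed batches, so

$$\mathbb P(\text{cutoff})\le2^{-4\ell}+S^{-5}\le2S^{-4}.\tag{11}$$

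**The inner product moves slowly.** Consider the start of one of Alice's turns. Let $\chi^-$ be the value of $\chi$ during her previous turn, with $\chi^-=0$ if there was none.

The conditional law of $B$ has not changed since that turn ended. So its covariance is at most $\lambda I$, and $\langle\chi^-,B\rangle$ has conditional variance at most $1$. Both facts also hold at her first turn, by (7) with $q=2$.

During the turn, $\chi$ is constant. The increment of $\langle\chi,\beta\rangle$ over the turn therefore has conditional second moment at most

$$\mathrm{Var}(\langle\chi,B\rangle\mid\text{node})\le2+2\lambda\|\chi-\chi^-\|^2.$$

The symmetric bound holds for Bob. Sum over turns, using orthogonality of the increments of all three martingales:

$$\mathbb E\langle\chi_*,\beta_*\rangle^2\le2R+2\lambda\,\mathbb E\big[\|\chi_*\|^2+\|\beta_*\|^2\big]\le2R+18\lambda\ell K.\tag{12}$$

The last step is (10) at the root.

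**Conclusion.** Let $\Pi'$ be the refined transcript. By Jensen's inequality, it suffices to bound the second moment of $\mathbb E[\langle X,B\rangle\mid\Pi',\Pi,V]$.

Since $|\langle X,B\rangle|\le S^2$, runs that are cut off contribute at most $2$, by (11). At every other leaf, $\Pi'$ determines $\Pi$, and the conditional expectation equals $\langle X,\beta_*\rangle$. The covariance of $X$ at such a leaf is at most $\lambda I$, so

$$\mathbb E[\langle X,\beta_*\rangle^2\mid\text{leaf}]\le\langle\chi_*,\beta_*\rangle^2+\lambda\|\beta_*\|^2.$$

By (10) and (12), the total is at most $2+2R+27\lambda\ell K\le C\ell^5R$. □

## C PROOF OF LEMMA 4.6

Put $x_i=b_iX_{t_i}$. Under $\mathbb P_0$, this is a uniform sign given $\omega$, $z$ and the past, which together determine $j_i$. For $j\in[m]$, define

$$\Lambda_{j,i}=\prod_{i'\le i:\ j_{i'}=j}(1+\theta x_{i'}),$$

and let $\Lambda_j$ be its value at the end of the segment. By (3), the conditional likelihood ratio of $w'$ is $\bar\Lambda_j=\mathbb E[\Lambda_j\mid w,w',\omega,z]$. Hence

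$$\Delta_j=\mathbb E[\bar\Lambda_j-1-\log\bar\Lambda_j].$$

Let $\psi(x)=\max\{0,-\log(2x)\}$, which is convex. For all $x>0$,

$$x-1-\log x\le(x-1)^2+\psi(x),\qquad\psi(x)\le4(\log x)^4.$$

Write $\Lambda_j=1+\theta Y_j+E_j$. Jensen's inequality gives

$$\Delta_j\le2\theta^2\,\mathbb EW_j^2+2\,\mathbb EE_j^2+4\,\mathbb E(\log\Lambda_j)^4.\tag{13}$$

**The remainder.** Let $v_i=\sum_j\mathbb E(\Lambda_{j,i}-1)^2$. Each live call changes at most one of the martingales $\Lambda_{j,\cdot}$. Using $\Lambda^2\le2+2(\Lambda-1)^2$, we get

$$v_i\le v_{i-1}+2\theta^2(1+v_{i-1}).$$

Since $\theta^2n\le1/2$, this yields $v_i\le\exp(2\theta^2n)-1\le4\theta^2n$. Moreover,

$$E_j=\theta\sum_{i:\,j_i=j}x_i(\Lambda_{j,i-1}-1)$$

is a sum of martingale differences. Therefore

$$\sum_j\mathbb EE_j^2\le\theta^2\sum_iv_{i-1}\le4\theta^4n^2.\tag{14}$$

**The logarithmic term.** Let $n_j$ be the number of live calls to row $j$. Since $\theta\le1/2$, we have $|\log\Lambda_j-\theta Y_j|\le\theta^2n_j$.

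After $i-1$ live calls, the second moments of the partial scores sum to at most $i-1$. Adding a uniform sign to a score $y$ raises its fourth power by $6y^2+1$ in expectation. Thus

$$\sum_j\mathbb EY_j^4\le\sum_{i=1}^n\big(6(i-1)+1\big)\le3n^2.$$

Using $\sum_jn_j\le n$ and $\theta^2n\le1/2$,

$$\sum_j\mathbb E(\log\Lambda_j)^4\le24\theta^4n^2+8\theta^8n^4\le26\theta^4n^2.\tag{15}$$

Summing (13) over $j$ and inserting (14) and (15) proves the lemma. □
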